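\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\Rad}{\widehat{\mathfrak{R}}_{\sS}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}

\title{On the Gaussian Constant in the Rademacher Complexity\\
of Linear Hypothesis Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear predictors with weights in an $\ell_p$-ball satisfy sharp
Rademacher complexity bounds, due to Awasthi, Frank and Mohri. For
$1<p<2$, these bounds are equivalent to Haagerup's optimal Khintchine
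inequality, which the original proof quotes. We give a short proof of
the bounds, for all $p\geq 1$ and with no loss in the constants, that
includes a full proof of this inequality. The lengthy estimates
previously used for moments of order between $2$ and $3$ are replaced
by a translation argument and an application of the Cauchy--Schwarz
inequality.
\end{abstract}

\section{Introduction}

Many learning algorithms, support vector machines and the Lasso among
them, select a linear predictor under a norm constraint. How well such
a predictor generalizes is governed by the Rademacher complexity of
the constrained class.

For $\ell_p$-norm constraints, this complexity was bounded by
\citet{BM} when $p\in\{1,2\}$ and by \citet{KST} when $1<p<2$.
\citet{AFMa,AFMb} sharpened these estimates and covered every
$p\geq 1$. Their proof is a brief reduction to a deep theorem of
\citet{H}: for $q\geq 2$, the $q$th absolute moment of a Rademacher
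sum is at most that of a Gaussian with the same variance. Convexity
suffices for $q\geq 3$ \citep{E,K,FHJSZ}. The difficulty lies in the
range $2<q<3$, which corresponds to $3/2<p<2$. There, the simplest
proof we know of is that of \citet{M}, which requires a long series of
numerical estimates.

This note proves the bounds without quoting any Khintchine inequality.
We keep the reduction of Awasthi et al.\ and Haagerup's Fourier
starting point, and replace the hard part by two observations. First,
in the variable $u=t^{-2}$, the central arch of $|\cos t|$ lies below a
\emph{translate} of $e^{-t^2/2}$, and the area gained by translating
exceeds the area under all the other arches of $\cos^2 t$. Second, the
Cauchy--Schwarz inequality reduces a sum with a dominant coefficient to
sums without one.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:results}
states the results and compares the argument with earlier ones.
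Appendices~\ref{app:upper} and~\ref{app:lower} derive the upper and
lower complexity bounds. Appendix~\ref{app:moment}, which is independent
of the other two, contains the new proof of the moment inequality.

\section{Preliminaries}
\label{sec:prelim}

Let $\sS=(\bx_1,\ldots,\bx_m)$ be a sample in $\Rset^d$ and let
$\bX=[\bx_1\,\ldots\,\bx_m]$. For $p\in[1,\infty]$, define $p^*$ by
$1/p+1/p^*=1$. We write $r_j=(\sum_i x_{ij}^2)^{1/2}$ for the Euclidean
length of row $j$ of $\bX$, and set
$\|\bX^\top\|_{2,q}=\|(r_1,\ldots,r_d)\|_q$.

Throughout, $\sigma_1,\sigma_2,\ldots$ are independent uniform signs.
By duality of norms, the \emph{empirical Rademacher complexity} of
$\sF_p=\{\bx\mapsto\bw\cdot\bx\colon\|\bw\|_p\leq W\}$ is
\begin{equation}
\label{eq:dual}
\Rad(\sF_p)
=\E\sup_{f\in\sF_p}\frac1m\sum_{i=1}^m\sigma_i f(\bx_i)
=\frac Wm\E\|\bv\|_{p^*},
\qquad\text{where }\bv=\sum_{i=1}^m\sigma_i\bx_i.
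\end{equation}

A \emph{normalized sum} is a finite sum $Z=\sum_i a_i\sigma_i$ with
$\sum_i a_i^2=1$. Deleting zero coefficients and changing signs does
not affect its law, so we assume $a_i>0$ in the proofs. We call $Z$
\emph{balanced} if $a_i^2\leq 1/2$ for all $i$. Each coordinate $v_j$
of $\bv$ is $r_j$ times a normalized sum.

For a standard Gaussian variable $G$, we put
\[
\gamma_q=\E|G|^q=\frac{2^{q/2}}{\sqrt\pi}\,\Gamma\Big(\frac{q+1}2\Big).
\]
Thus $\gamma_2=1$, and $\gamma_q=(q-1)\gamma_{q-2}$ for $q\geq 2$.

\section{Empirical Rademacher Complexity Bounds}
\label{sec:results}

Our goal is the following theorem.

\begin{theorem}[\citealp{AFMb}, Theorem 1]
\label{th:main}
For every sample $\sS$ of $m$ points in $\Rset^d$,
\[
\Rad(\sF_p)\leq\frac Wm\,\|\bX^\top\|_{2,p^*}\times
\begin{cases}
\sqrt{2\log(2d)} & \text{if } p=1,\\[2pt]
\sqrt2\,\Big[\Gamma\big(\tfrac{p^*+1}2\big)\big/\sqrt\pi\Big]^{1/p^*}
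 & \text{if } 1<p\leq 2,\\[2pt]
1 & \text{if } p\geq 2.
\end{cases}
\]
The constant in the second case, which equals $\gamma_{p^*}^{1/p^*}$,
satisfies
\begin{equation}
\label{eq:constant}
e^{-1/2}\sqrt{p^*}\leq\gamma_{p^*}^{1/p^*}\leq e^{-1/2}\sqrt{p^*+1}.
\end{equation}
\end{theorem}

Appendix~\ref{app:upper} deduces it from the next proposition, which is
proved from first principles in Appendix~\ref{app:moment}.

\begin{proposition}[\citealp{H}]
\label{prop:moment}
Every normalized sum $Z$ satisfies $\E|Z|^q\leq\gamma_q$ for all real
$q\geq 2$.
\end{proposition}

The companion lower bound takes only a few more lines, so we include it
in Appendix~\ref{app:lower}. We claim no novelty for that proof.

\begin{theorem}[\citealp{AFMb}, Theorem 2]
\label{th:lower}
For every sample $\sS$ and every $p\geq 1$,
\[
\Rad(\sF_p)\geq\frac W{\sqrt2\,m}\|\bX^\top\|_{2,p^*}.
\]
\end{theorem}

\subsection{Discussion}

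Any proof of Theorem~\ref{th:main} is also a proof of
Proposition~\ref{prop:moment}. To see this, fix $q=p^*\in[2,\infty)$
and a normalized sum $Z=\sum_i a_i\sigma_i$. Take as sample all the
points $a_i\mathbf e_j$, where $\mathbf e_1,\ldots,\mathbf e_d$ is the
standard basis. Then $v_1,\ldots,v_d$ are independent copies of $Z$,
and the theorem reads
\[
\E\Big[\Big(\frac1d\sum_{j=1}^d|v_j|^q\Big)^{1/q}\Big]\leq\gamma_q^{1/q}.
\]
By the law of large numbers and bounded convergence, the left side
tends to $(\E|Z|^q)^{1/q}$ as $d\to\infty$. Simplifying the proof of
the theorem therefore means simplifying that of the proposition.

The case $p=1$ needs no separate tool such as Massart's lemma. It
follows from the case $p>1$, with the slightly smaller factor
$\sqrt{1+2\log d}$.

\subsection{Comparison with Previous Work}

The closest proofs are those of \citet{H} and \citet{M}. For $2<q<3$,
both express moments through characteristic functions, by a classical
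formula \citep{vB}, and apply the weighted AM--GM inequality. This
leads to
\begin{equation}
\label{eq:integral}
\int_0^\infty\big(e^{-st^2/2}-|\cos t|^s\big)\frac{dt}{t^{q+1}}\geq 0.
\end{equation}
We take these two steps from Haagerup. Both authors then establish
\eqref{eq:integral} for all $s\geq\sqrt2$, and treat sums with a very
large coefficient separately.

Mordhorst's simplification uses the lemma of \citet{NP} on distribution
functions. He first shows that two such functions, one of them an
infinite series, cross only once. This involves several subintervals,
polynomial minorants and numerically chosen tangent lines. He then
verifies the case $s=\sqrt2$ by splitting integrals into pieces and
evaluating exponential, sine and cosine integrals to about four decimal
places. These two verifications occupy most of his paper.

Neither is needed here. Our treatment of a dominant coefficient applies
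as soon as some $a_i^2>1/2$, so \eqref{eq:integral} is required only for
$s\geq 2$. In that range it follows from one pointwise inequality and
one integral estimate, \eqref{eq:arch} and \eqref{eq:tail} below,
neither of which involves $s$ or $q$. The only numerical facts used for
Proposition~\ref{prop:moment} are $9.6<\pi^2<10$ and $e^2<8$.

To our knowledge, the translation argument of Appendix~\ref{sec:shift}
and the reduction of Appendix~\ref{sec:dominant} are new. The former
owes to Nazarov and Podkorytov the idea of comparing two functions
level by level. The latter works with the excess of the moment of a sum
over the moments of its terms, a quantity familiar from sharp Rosenthal
inequalities \citep{FHJSZ}.

The recursion from $q-2$ to $q$ in Appendix~\ref{sec:recursion} is
known. It rests on the zero-bias identity of Stein's method \citep{GR},
used for Rademacher sums by \citet{BMNO}. We follow the presentation of
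\citet[Sections 5.1--5.2]{TT}, who derive from it the inequality of
\citet{S} behind Theorem~\ref{th:lower}. Their paper does not treat the
upper bound for $2<q<3$.

\section{Conclusion}

The Rademacher complexity bounds for $\ell_p$-constrained linear
predictors, including the optimal Khintchine inequality that they
contain, admit a short proof that can be checked by hand. The Gaussian
constant can thus be used in learning bounds without relying on a long
numerical argument.

\begin{thebibliography}{99}

\bibitem[Awasthi et~al.(2020a)]{AFMa}
P.~Awasthi, N.~Frank, and M.~Mohri.
Adversarial learning guarantees for linear hypotheses and neural networks.
In \emph{Proceedings of ICML}, 2020a.

\bibitem[Awasthi et~al.(2020b)]{AFMb}
P.~Awasthi, N.~Frank, and M.~Mohri.
On the Rademacher complexity of linear hypothesis sets.
arXiv:2007.11045, 2020b.

\bibitem[Bara\'nski et~al.(2025)]{BMNO}
A.~Bara\'nski, D.~Murawski, P.~Nayar, and K.~Oleszkiewicz.
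On the optimal $L_p$--$L_4$ Khintchine inequality.
arXiv:2503.11869, 2025.

\bibitem[Bartlett and Mendelson(2002)]{BM}
P.~L. Bartlett and S.~Mendelson.
Rademacher and Gaussian complexities: Risk bounds and structural results.
\emph{Journal of Machine Learning Research}, 3, 2002.

\bibitem[Eaton(1970)]{E}
M.~L. Eaton.
A note on symmetric Bernoulli random variables.
\emph{Ann. Math. Statist.}, 41:1223--1226, 1970.

\bibitem[Figiel et~al.(1997)]{FHJSZ}
T.~Figiel, P.~Hitczenko, W.~B. Johnson, G.~Schechtman, and J.~Zinn.
Extremal properties of Rademacher functions with applications to the
Khintchine and Rosenthal inequalities.
\emph{Trans. Amer. Math. Soc.}, 349:997--1027, 1997.

\bibitem[Goldstein and Reinert(1997)]{GR}
L.~Goldstein and G.~Reinert.
Stein's method and the zero bias transformation with application to
simple random sampling.
\emph{Ann. Appl. Probab.}, 7:935--952, 1997.

\bibitem[Haagerup(1981)]{H}
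U.~Haagerup.
The best constants in the Khintchine inequality.
\emph{Studia Math.}, 70:231--283, 1981.

\bibitem[Kakade et~al.(2008)]{KST}
S.~M. Kakade, K.~Sridharan, and A.~Tewari.
On the complexity of linear prediction: Risk bounds, margin bounds, and
regularization.
In \emph{Proceedings of NIPS}, pages 793--800, 2008.

\bibitem[Komorowski(1988)]{K}
R.~Komorowski.
On the best possible constants in the Khintchine inequality for $p\geq3$.
\emph{Bull. London Math. Soc.}, 20:73--75, 1988.

\bibitem[Mordhorst(2017)]{M}
O.~Mordhorst.
The optimal constants in Khintchine's inequality for the case $2<p<3$.
\emph{Colloq. Math.}, 147(2), 2017. arXiv:1601.07850.

\bibitem[Nazarov and Podkorytov(2000)]{NP}
F.~L. Nazarov and A.~N. Podkorytov.
Ball, Haagerup, and distribution functions.
In \emph{Complex Analysis, Operators, and Related Topics}, pages
247--267. Birkh\"auser, 2000.

\bibitem[Szarek(1976)]{S}
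S.~J. Szarek.
On the best constants in the Khinchin inequality.
\emph{Studia Math.}, 58:197--208, 1976.

\bibitem[Tang and Tkocz(2026)]{TT}
C.~Tang and T.~Tkocz.
Szarek and Ball made simple.
arXiv:2610.28384, 2026.

\bibitem[von Bahr(1965)]{vB}
B.~von Bahr.
On the convergence of moments in the central limit theorem.
\emph{Ann. Math. Statist.}, 36:808--818, 1965.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{th:main}}
\label{app:upper}

We treat $p>1$ first, then estimate the constant, and finally combine
the two to handle $p=1$.

\subsection{The upper bound, case $p>1$}

This step is the reduction of \citet{AFMb}. Let $1\leq q<\infty$, and
set $B_q=1$ if $q\leq 2$ and $B_q=\gamma_q$ if $q\geq 2$. Then
$\E|v_j|^q\leq B_q r_j^q$, by Jensen's inequality in the first case and
by Proposition~\ref{prop:moment} in the second. Hence
\begin{equation}
\label{eq:lq}
\E\|\bv\|_q\leq\Big(\sum_{j=1}^d\E|v_j|^q\Big)^{1/q}
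\leq B_q^{1/q}\,\|\bX^\top\|_{2,q}.
\end{equation}
Take $q=p^*$ and use \eqref{eq:dual}.

\subsection{Estimating the constant}

For $q\geq 2$, let $\rho(q)=\gamma_q\,(e/q)^{q/2}$. The digamma function
$\psi=\Gamma'/\Gamma$ is concave on $(0,\infty)$, so
$\psi(x+\frac12)\geq\int_x^{x+1}\psi=\log x$. Therefore
\[
(\log\rho)'(q)
=\tfrac12\Big[\psi\big(\tfrac q2+\tfrac12\big)-\log\tfrac q2\Big]\geq 0.
\]
We have $\rho(2)=e/2$, and Stirling's formula
$\Gamma(x+\frac12)\sim\sqrt{2\pi}\,(x/e)^x$ gives $\rho(q)\to\sqrt2$ as
$q\to\infty$. Since $(1+1/q)^q\geq 2$, it follows that
\[
1\leq\rho(q)\leq\sqrt2\leq(1+1/q)^{q/2}.
\]
Taking $q$th roots gives \eqref{eq:constant}.

\subsection{The upper bound, case $p=1$}

For every $q\geq 2$, \eqref{eq:lq} gives
\[
\E\|\bv\|_\infty\leq\E\|\bv\|_q
\leq(d\gamma_q)^{1/q}\,\|\bX^\top\|_{2,\infty}.
\]
If $d\geq 3$, choose $q=2\log d$. Then $d^{1/q}=e^{1/2}$, and
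\eqref{eq:constant} gives $(d\gamma_q)^{1/q}\leq\sqrt{1+2\log d}$. If
$d\leq 2$, choose $q=2$, for which
$(d\gamma_q)^{1/q}=\sqrt d\leq\sqrt{1+2\log d}$. As
$1+2\log d\leq 2\log(2d)$, the theorem follows from \eqref{eq:dual}.
\qed

\section{Proof of Theorem~\ref{th:lower}}
\label{app:lower}

Let $Z$ be a normalized sum. As observed by \citet{TT}, the
Cauchy--Schwarz inequality and the case $q=3$ of \eqref{eq:recursion}
below give
\[
1=(\E Z^2)^2\leq\E|Z|\,\E|Z|^3\leq 2(\E|Z|)^2.
\]
Thus $\E|v_j|\geq r_j/\sqrt2$. By convexity of the norm,
\[
\E\|\bv\|_{p^*}\geq\big\|(\E|v_1|,\ldots,\E|v_d|)\big\|_{p^*}
\geq\tfrac1{\sqrt2}\|\bX^\top\|_{2,p^*},
\]
and \eqref{eq:dual} finishes the proof. \qed

\section{Proof of Proposition~\ref{prop:moment}}
\label{app:moment}

We must show that $\E|Z|^q\leq\gamma_q$ for every normalized sum
$Z=\sum_i a_i\sigma_i$ and every $q\geq 2$. For $q=2$ this is an
equality. Appendices~\ref{sec:shift}--\ref{sec:dominant} treat
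$2<q<4$, and Appendix~\ref{sec:recursion} extends the result to
$q\geq 4$.

\subsection{The integral inequality}
\label{sec:shift}

We begin with two facts about the cosine.

\begin{lemma}
We have
\begin{gather}
\cos t\leq\exp\Big(-\frac{t^2/2}{1-t^2/6}\Big)
\quad\text{for }0\leq t\leq\frac\pi2,
\label{eq:arch}\\
\int_{\pi/2}^\infty\frac{\cos^2t}{t^3}\,dt\leq\frac1{12}.
\label{eq:tail}
\end{gather}
\end{lemma}

\begin{proof}
For $0<t<\pi/2$,
\[
t\cot t=1-\sum_{n\geq1}\frac{2t^2}{n^2\pi^2-t^2}
\leq 1-\frac{t^2}3\leq\Big(1-\frac{t^2}6\Big)^2.
\]
So $\tan t\geq t/(1-t^2/6)^2$, and integrating from $0$ gives
\eqref{eq:arch}.

For \eqref{eq:tail}, write $t^{-3}=\frac12\int_0^\infty y^2e^{-ty}\,dy$
and use
\[
\int_{\pi/2}^\infty e^{-ty}\cos^2t\,dt=\frac{2e^{-\pi y/2}}{y(y^2+4)}.
\]
With $x=\pi y/2$, the integral in \eqref{eq:tail} becomes
\[
\int_0^\infty\frac{xe^{-x}}{\pi^2+x^2}\,dx
=\frac1{\pi^2}\Big(1-\int_0^\infty\frac{x^3e^{-x}}{\pi^2+x^2}\,dx\Big)
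\leq\frac1{\pi^2}\Big(1-\frac6{\pi^2+20}\Big).
\]
The last step is Jensen's inequality for the probability density
$x^3e^{-x}/6$, under which $x^2$ has mean $20$. Since $9.6<\pi^2<10$,
the right side is less than $\frac1{9.6}\cdot\frac45=\frac1{12}$.
\end{proof}

\begin{lemma}
\label{lem:integral}
Inequality \eqref{eq:integral} holds for all $2<q<4$ and $s\geq 2$.
\end{lemma}

\begin{proof}
The integral converges absolutely, since
$e^{-st^2/2}-|\cos t|^s$ is bounded and is $O(t^4)$ at $0$. The
substitution $u=t^{-2}$ turns it into $\frac12\int_0^\infty(F-C)w$,
where
\[
F(u)=e^{-s/(2u)},\qquad C(u)=|\cos(u^{-1/2})|^s,\qquad w(u)=u^{q/2-1}.
\]
The weight $w$ is increasing. Put $h=1/6$ and $u_0=4/\pi^2>h$. By
\eqref{eq:arch}, and by \eqref{eq:tail} together with
$|\cos t|^s\leq\cos^2t$,
\begin{equation}
\label{eq:two}
C(u)\leq F(u-h)\ \text{ for }u\geq u_0,
\qquad\text{and}\qquad
\int_0^{u_0}C\leq h.
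\end{equation}

Since $F$ increases from $0$ to $1$, it is the distribution function of
a positive random variable $\xi$. Let $\eta=\max(\xi+h,u_0)$. Then
$\Prob(\eta\leq u)$ equals $F(u-h)$ for $u\geq u_0$ and vanishes for
$u<u_0$. The first part of \eqref{eq:two} thus gives
\[
F(u)-C(u)\geq\Prob(\xi\leq u<\eta)-C(u)1_{u<u_0}
\qquad\text{for all }u>0.
\]
The interval $[\xi,\eta)$ has length at least $h$ and right endpoint at
least $u_0$, so $\int_\xi^\eta w\geq\int_{u_0-h}^{u_0}w$. Integrating
the last display against $w$, we obtain
\begin{align*}
\int_0^\infty(F-C)w
&\geq\E\int_\xi^\eta w-\int_0^{u_0}Cw\\
&\geq\int_0^{u_0}\big(1_{u>u_0-h}-C(u)\big)w(u)\,du\\
&\geq w(u_0-h)\Big(h-\int_0^{u_0}C\Big).
\end{align*}
The third line holds because $w$ is increasing, while the factor
$1_{u>u_0-h}-C(u)$ is nonpositive to the left of $u_0-h$ and
nonnegative to its right. The final expression is nonnegative by the
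second part of \eqref{eq:two}.
\end{proof}

\subsection{Balanced sums, case $2<q<4$}
\label{sec:balanced}

The function $\cos t-1+t^2/2$ is nonnegative, $O(t^4)$ at $0$ and
$O(t^2)$ at infinity. We may therefore choose $c>0$ so that it has
integral $1$ against the measure $d\mu=c\,t^{-q-1}dt$ on $(0,\infty)$.
By scaling, $|x|^q=\int(\cos(xt)-1+x^2t^2/2)\,d\mu$ for all real $x$.
For a symmetric random variable $Y$ of finite variance, with
characteristic function $\phi_Y(t)=\E\cos(tY)$, Tonelli's theorem gives
\begin{equation}
\label{eq:fourier}
\E|Y|^q=\int\Big(\phi_Y(t)-1+\frac{t^2}2\E Y^2\Big)\,d\mu.
\end{equation}

Let $Z$ be balanced. The AM--GM inequality with weights $a_i^2$ gives
\[
\phi_Z(t)=\prod_i\cos(a_it)\leq\sum_i a_i^2\,|\cos(a_it)|^{1/a_i^2}.
\]
Applying \eqref{eq:fourier} to $G$ and to $Z$, we get
\begin{equation}
\label{eq:balanced}
\gamma_q-\E|Z|^q
\geq\sum_i a_i^2\int\Big(e^{-t^2/2}-|\cos(a_it)|^{1/a_i^2}\Big)\,d\mu
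\geq 0.
\end{equation}
Indeed, after the substitution $t\mapsto t/a_i$, each integral is
nonnegative by Lemma~\ref{lem:integral} with $s=1/a_i^2\geq 2$.

\subsection{Sums with a dominant coefficient, case $2<q<4$}
\label{sec:dominant}

Put $k=q/2$ and $\theta=k-1\in(0,1)$. If $Y$ is any normalized sum and
$Y'$ is an independent copy, then $(Y+Y')/\sqrt2$ is balanced. So
\eqref{eq:balanced} gives
\begin{equation}
\label{eq:double}
\E|Y+Y'|^q\leq 2^k\gamma_q.
\end{equation}
Taking $Y=\sigma_1$ shows that $\gamma_q\geq 2^\theta>1$. In
particular, the proposition holds for sums with one term.

Any other unbalanced sum can be written, after reordering, as
$Z=a\sigma_1+bT$. Here $a>b>0$, $a^2+b^2=1$, and $T$ is a normalized
sum independent of $\sigma_1$. Let $M=\E|T|^q$, so that $M\geq 1$ by
Jensen's inequality.

For independent, bounded, symmetric $U$ and $V$, \eqref{eq:fourier}
gives
\[
\Delta(U,V):=\E|U+V|^q-\E|U|^q-\E|V|^q
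=\int(1-\phi_U)(1-\phi_V)\,d\mu.
\]
This is an inner product in $L^2(\mu)$, and
$\Delta(\lambda U,\lambda V)=\lambda^{2k}\Delta(U,V)$ for $\lambda>0$.
With primes denoting independent copies, it follows that
\begin{align*}
\Delta(a\sigma_1,bT)
&\leq(ab)^k\sqrt{\Delta(\sigma_1,\sigma_1')\,\Delta(T,T')}
&&\text{(Cauchy--Schwarz)}\\
&\leq\tfrac12(ab)^k\big[\Delta(\sigma_1,\sigma_1')+\Delta(T,T')\big]
&&\text{(AM--GM)}\\
&\leq(ab)^k\big(2^k\gamma_q-1-M\big)
&&\text{(by \eqref{eq:double})}.
\end{align*}
Hence $\E|Z|^q\leq a^{2k}+b^{2k}M+(ab)^k(2^k\gamma_q-1-M)$. The
coefficient of $M$ is $b^{2k}-(ab)^k<0$, so we may replace $M$ by $1$.
With $z=2ab\in(0,1)$, this yields
\begin{equation}
\label{eq:dominant}
\E|Z|^q\leq(a^k-b^k)^2+z^k\gamma_q.
\end{equation}

It remains to bound the first term. By concavity of $x^\theta$,
\[
a^k-b^k=k\int_b^a x^\theta\,dx\leq k(a-b)\Big(\frac{a+b}2\Big)^\theta.
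\]
Also $(a\pm b)^2=1\pm z$, and $k\leq e^\theta$ implies
$k^24^{-\theta}\leq(e^2/4)^\theta\leq 2^\theta\leq\gamma_q$. Using
Bernoulli's inequality $x^\theta\leq 1-\theta+\theta x$, first at
$x=1+z$ and then at $x=z$, we find
\begin{align*}
(a^k-b^k)^2
&\leq\gamma_q(1-z)(1+z)^\theta\\
&\leq\gamma_q(1-z)(1+\theta z)
=\gamma_q\big[1-z(1-\theta+\theta z)\big]\\
&\leq\gamma_q(1-z^k).
\end{align*}
Together with \eqref{eq:dominant}, this gives $\E|Z|^q\leq\gamma_q$.

\subsection{All sums, case $q\geq 4$}
\label{sec:recursion}

Let $q\geq 3$ and $f(x)=x|x|^{q-2}$, so that $f'(x)=(q-1)|x|^{q-2}$ is
convex. Put $Z_i=Z-a_i\sigma_i$. The trapezoid rule overestimates the
integral of a convex function, so
\[
\E[\sigma_i f(Z)]
=\frac12\E\int_{-a_i}^{a_i}f'(Z_i+y)\,dy
\leq a_i\E\frac{f'(Z_i+a_i)+f'(Z_i-a_i)}2
=a_i\E f'(Z).
\]
Multiplying by $a_i$ and summing over $i$ gives
\begin{equation}
\label{eq:recursion}
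\E|Z|^q\leq(q-1)\E|Z|^{q-2}\qquad(q\geq 3).
\end{equation}
Since $\gamma_q=(q-1)\gamma_{q-2}$, the bound $\E|Z|^q\leq\gamma_q$
extends by induction from $q\in[2,4)$ to all $q\geq 2$. \qed

\end{document}
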